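# Competitive Reinsurance Premiums under a VaR-Based Cost of Capital: A Sharp Correlation Threshold for Gaussian Factors at High Confidence Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

An economic premium principle prices reinsurance with a market factor that is usually specified in advance. This paper asks whether competition produces such a principle. Losses are independent given one common factor, incentive-compatible treaties are written on individual losses, and reinsurers enter freely and value their liabilities by a cost-of-capital approach. We call a premium principle competitive if it is additive, leaves no profit to an entrant, and covers the large-market cost of every treaty. Under conditional value at risk (CVaR) such a principle always exists. Under value at risk (VaR) it need not, because reinsurers may save capital by concentrating their portfolios.

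We give conditions, checked one layer at a time, under which the VaR of every finite portfolio is at least its expected loss in a stress state, once each loss is capped at its own VaR. This bound has no error term and yields the competitive premium in closed form. For Gaussian copulas with positive parameters we find a sharp threshold. Consider finitely many classes of losses that have an atom at zero and are otherwise continuous. At all sufficiently high confidence levels, a competitive principle exists if every parameter is below $1/2$, and none exists if some parameter is above $1/2$. The bound also determines the sign of the granularity adjustment in Vasicek's model, for small tail levels $\alpha$ and default probabilities in $(\alpha,1/2]$: with a common positive asset correlation, the adjustment is non-negative for all portfolios exactly when that correlation is below $1/4$.

**Key-words:** Economic premium principles; Cost of capital; Value at risk; Competitive pricing; Gaussian copula; Granularity adjustment.

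## 1 Introduction

The best reinsurance treaty for an insurer depends on how treaties are priced. Bühlmann (1980) derived from market equilibrium a premium of the form $\mathbb E[\mathcal M Y]$, where $Y$ is the ceded loss and the market factor $\mathcal M$ reflects the other risks in the economy. Wang (2003) and Furman and Zitikis (2009) connected this principle with many familiar pricing rules. Chi, Lin and Tan (2017) brought it into reinsurance design. They solved the problem of an insurer that values its liability by a cost-of-capital approach under VaR or CVaR, and showed that the joint distribution of $\mathcal M$ and the loss decides which layers are ceded.

In that analysis $\mathcal M$ is given. Bühlmann's derivation does not supply it, since his agents maximize expected utility and trade arbitrary contingent claims. Reinsurers instead write treaties on individual losses and pay for regulatory capital. It is thus natural to ask whether competition among such reinsurers leads to an economic premium principle, and if so, to which one.

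Under CVaR the answer is simple. Pooling is always efficient, and the marginal cost of a treaty in a large pool is linear. VaR, on which Solvency II is based, is not subadditive, and splitting a risk among companies can reduce total capital (Wang, 2016; Embrechts et al., 2018). A price survives entry only if no portfolio, however small or concentrated, can be written for less. We therefore need a lower bound on VaR that holds for all portfolios and is exact for large ones.

In this paper, we prove such a bound. Let the losses $X_i$ be independent given a factor $\Theta$, and put $z=VaR_\alpha(\Theta)$ and $v_i=VaR_\alpha(X_i)$. Under conditions on the individual layers, Theorem 3.1 gives
$$VaR_\alpha\Big(\sum_{i=1}^n f_i(X_i)\Big)\ \ge\ \sum_{i=1}^n\mathbb E\big[f_i(X_i\wedge v_i)\,\big|\,\Theta=z\big]$$
for every $n$ and all incentive-compatible treaties $f_i$. The right side is then the competitive charge for capital.

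We then determine when this happens for Gaussian copulas. Suppose that the copula parameters lie in $[\rho_0,\rho]\subset(0,1)$ and the no-claim probabilities are at least $\Phi(-\eta z)$, where $\eta\ge0$. If $2\rho+\eta<1$, the bound holds for all small $\alpha$. If $2\rho+\eta>1$, then for all small $\alpha$ there are such markets with no competitive premium principle at all. For fixed losses with an atom at zero, the threshold is $\rho=1/2$. We also give explicit sufficient conditions at a given $\alpha$ and verify them for some markets at the 99.5% and 99.9% levels.

Three lines of earlier work are close to ours.

First, equilibria with incentive-compatible contracts have been characterized for comonotone markets by Boonen et al. (2021), and for risk-neutral reinsurers or comonotone losses by Andraos et al. (2025). Artzner et al. (2026) price a pool cooperatively, starting from a convex valuation of default-free liabilities. Here the valuation is not convex and the losses are not comonotone.

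Second, it is known in credit risk that the VaR of an increasingly fine portfolio approaches its conditional mean in the stress state (Vasicek, 2002; Gordy, 2003). The difference, called the granularity adjustment, has been studied through second-order expansions (Gouriéroux et al., 2000; Martin and Wilde, 2002; Gordy and Marrone, 2012) and for one large loan added to a fine portfolio (Emmer and Tasche, 2005). These results do not determine its sign for an arbitrary finite portfolio. To our knowledge, neither our bound nor the threshold has appeared before.

Third, without a factor the question becomes whether a sum of independent variables reaches its mean with probability at least $\alpha$. For weighted sums of identically distributed Bernoulli variables, see Milojević and Sudakov (2026) and the sharp result in arXiv:2612.17934. We neither use nor imply these results, since our argument needs a genuine dependence on the factor.

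We proceed as follows. Section 2 describes the market, and Section 3 gives the results for a general factor. Section 4 treats Gaussian copulas. Section 5 returns to the insurer's choice of treaty, and Section 6 concludes. All proofs are in the Appendix.

## 2 The model

Let $\Theta$ be a real random variable with a positive continuous density $h$ and survival function $H$. Fix $\alpha\in(0,1/2)$ and define the *stress state* $z$ by $H(z)=\alpha$.

Insurers belong to classes. Each class has infinitely many members, whose losses have the same joint distribution with $\Theta$. All losses are non-negative, integrable and independent given $\Theta$. For an insurer with loss $X_i$, write $F_i$ for the distribution function, $S_i=1-F_i$, and
$$p_{i,t}(\theta)\triangleq\mathbb P(X_i>t\mid\Theta=\theta).$$
We assume that $p_{i,t}(\theta)$ is a survival function in $t$, and is increasing and continuously differentiable in $\theta$. Monotonicity is always meant in the weak sense.

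The two risk measures are
$$VaR_\alpha(Y)\triangleq\inf\{y:\mathbb P(Y>y)\le\alpha\},\qquad CVaR_\alpha(Y)\triangleq\frac1\alpha\int_0^\alpha VaR_u(Y)\,du .$$
Put $v_i\triangleq VaR_\alpha(X_i)$, so that $t<v_i$ if and only if $S_i(t)>\alpha$.

Following Huberman et al. (1983), treaties are taken from
$$\mathcal C\triangleq\{f:\ f(0)=0,\ f(x)\text{ and }x-f(x)\text{ are increasing}\}.\tag{2.1}$$
Every $f\in\mathcal C$ is a combination of layers, $f(X)=\int_0^\infty I_{\{X>t\}}\,df(t)$, and satisfies $VaR_\alpha(f(X))=f(VaR_\alpha(X))$.

A *portfolio* is a finite sum $Y=\sum_i f_i(X_i)$ over distinct insurers of any classes, with $f_i\in\mathcal C$. A reinsurer values it at
$$L(Y)\triangleq\mathbb E[Y]+\delta\,\varphi(Y-\mathbb E[Y])=(1-\delta)\mathbb E[Y]+\delta\,\varphi(Y),\tag{2.2}$$
where $\delta\in(0,1)$ is the cost-of-capital rate and $\varphi$ is $VaR_\alpha$ or $CVaR_\alpha$. This is the valuation used for the insurer by Chi (2012) and Chi, Lin and Tan (2017). Any number of reinsurers may enter, but they do not retrocede their portfolios.

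Suppose that $n$ insurers of class $i$, with losses $X_i^1,\dots,X_i^n$, all buy the treaty $f$, and that each may divide it among $m$ reinsurers. The least average cost of supplying the treaty is
$$\Pi_i(f)\triangleq\inf\ \frac1n\sum_{j=1}^m L\Big(\sum_{l=1}^n f_{lj}(X_i^l)\Big),\tag{2.3}$$
where the infimum is over $n$, $m$ and $f_{lj}\in\mathcal C$ with $\sum_j f_{lj}=f$ for each $l$.

**Definition 2.1.** A family of premiums $\pi_i:\mathcal C\to\mathbb R$, one for each class, is a *competitive premium principle* if

1. $\pi_i(f+\tilde f)=\pi_i(f)+\pi_i(\tilde f)$ whenever $f,\tilde f,f+\tilde f\in\mathcal C$;
2. $\sum_i\pi_i(f_i)\le L\big(\sum_i f_i(X_i)\big)$ for every portfolio;
3. $\pi_i(f)\ge\Pi_i(f)$ for every class and every $f\in\mathcal C$.

Every economic premium principle has the first property. The second excludes profitable entry and the third lets suppliers break even, as in the contestable markets of Baumol et al. (1982). The third is required for every treaty, so the price list does not depend on what the insurers decide to buy. This is also what is assumed when an insurer optimizes against a fixed market factor.

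The first two properties imply $\pi_i\le\Pi_i$. Hence a competitive premium principle, if it exists, is unique and equals $\Pi_i$.

The premiums we obtain have the form
$$\pi_i(f)=\int_0^\infty S_i^*(t)\,df(t)\tag{2.4}$$
for a survival function $S_i^*$. The premium $\mathbb E[\mathcal Mf(X_i)]$ corresponds to $S_i^*(t)=\mathbb E[\mathcal M I_{\{X_i>t\}}]$. We regard (2.4) as an economic premium principle in the wide sense, in which the pricing measure need not have a density.

## 3 Competitive premium principles

We begin with CVaR. The result is a version of the familiar marginal allocation of a coherent risk measure (Denault, 2001) and serves as a benchmark.

**Proposition 3.1.** *Under CVaR, the competitive premium principle exists and is $\pi_i(f)=\mathbb E[\mathcal Mf(X_i)]$ with*
$$\mathcal M=1-\delta+\frac\delta\alpha I_{\{\Theta>z\}}.\tag{3.1}$$

The next theorem is the main tool for VaR.

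**Theorem 3.1.** *Suppose that there are numbers $\ell<z$ and $k\in[0,h(z)/\alpha)$ and a decreasing function $g:[\ell,\infty)\to(0,\infty)$ with*
$$g(\theta)=1-k\,\frac{\alpha-H(\theta)}{h(z)},\qquad\theta\ge z,\tag{3.2}$$
*such that every $p=p_{i,t}$ with $t<v_i$ satisfies*

*(C1) $p'(z)\le k\,p(z)$, and $pg$ is decreasing on $[\ell,z]$;*

*(C2) $\big(p(\theta)-p(z)\big)g(\theta)\ge p'(z)\big(\alpha-H(\theta)\big)/h(z)$ for all $\theta\ge\ell$;*

*(C3) $p'(z)\big(H(\ell)-\alpha\big)\ge2h(z)\,p(z)\,g(\ell)$.*

*Then every portfolio satisfies*
$$VaR_\alpha\Big(\sum_{i=1}^n f_i(X_i)\Big)\ge\sum_{i=1}^n\mathbb E\big[f_i(X_i\wedge v_i)\,\big|\,\Theta=z\big].\tag{3.3}$$

The conditions involve neither the treaties nor the number of insurers. Condition (C1) limits the sensitivity of a layer to the factor. Condition (C2) is a tangency condition at $z$, which asks that the tail of the factor fall quickly relative to that sensitivity. Condition (C3) asks that no layer be too insensitive.

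**Theorem 3.2.** *If (3.3) holds for every portfolio, then the competitive premium principle under VaR exists and is given by (2.4) with*
$$S_i^*(t)=(1-\delta)S_i(t)+\delta\,p_{i,t}(z)\,I_{\{t<v_i\}}.\tag{3.4}$$

Several features of (3.4) deserve comment.

- One pricing measure serves all insurers. It gives weight $1-\delta$ to the true distribution, and weight $\delta$ to the distribution of the capped losses $X_i\wedge v_i$ in the stress state. The latter typically has an atom at $v_i$, which is why the wide sense of (2.4) is needed.
- The cheapest supply is approached by a simple network. All layers below $v_i$ go into one pool, and each insurer's cover above $v_i$ goes to a separate company, which needs no capital beyond the premium. By (3.3), no other division of the treaties does better.
- Layers above $v_i$ sell below their expected loss. Competition passes this weakness of VaR on to the cedent.

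Theorem 3.2 can fail when the dependence is strong. A remote layer of one insurer can then be combined with a nearly certain layer of another at no extra VaR.

**Theorem 3.3.** *Define $z'$ by $H(z')=2\alpha$. Suppose that in some class $X_i$ has no atom at $v_i$ and that, for some $t_0\in[0,v_i)$,*
$$0<18\,\mathbb P(X_i\le t_0\mid\Theta=z')<\mathbb P(X_i>v_i\mid\Theta=z').\tag{3.5}$$
*Then $\Pi_i$ is not additive under VaR, and no competitive premium principle exists.*

## 4 The effects of the market factor under Gaussian copulas

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $\bar\Phi=1-\Phi$. In this section $\Theta$ is standard normal and
$$X_i=F_i^{-1}\big(\Phi(\rho_i\Theta+s_i\varepsilon_i)\big),\qquad\rho_i\in(0,1),\quad s_i=\sqrt{1-\rho_i^2},\tag{4.1}$$
where $\Theta$ and the $\varepsilon_i$ are independent standard normal variables. Thus $(\Theta,X_i)$ has a Gaussian copula with parameter $\rho_i$, and $z=\Phi^{-1}(1-\alpha)$. Formula (3.4) becomes
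$$S_i^*(t)=(1-\delta)S_i(t)+\delta\,\Phi\Big(\frac{\Phi^{-1}(S_i(t))+\rho_iz}{s_i}\Big)I_{\{S_i(t)>\alpha\}}.\tag{4.2}$$
The second term is a rescaled Wang transform, cut off at the regulatory level.

### 4.1 A sharp threshold

**Theorem 4.1.** *Consider the model (4.1) under VaR.*

*(i) Let $0<\rho_0\le\rho$, $\eta\ge0$ and $2\rho+\eta<1$. There is $\alpha_0=\alpha_0(\rho_0,\rho,\eta)>0$ with the following property. If $\alpha\le\alpha_0$ and every class has $\rho_i\in[\rho_0,\rho]$ and $\mathbb P(X_i=0)\ge\Phi(-\eta z)$, then (3.3) holds for every portfolio and the competitive premium principle is given by (4.2).*

*(ii) Let $\rho\in(0,1)$, $\eta\in\mathbb R$ and $2\rho+\eta>1$. There is $\alpha_1=\alpha_1(\rho,\eta)>0$ with the following property. If $\alpha\le\alpha_1$ and some class has $\rho_i=\rho$, $\mathbb P(X_i=0)\le\Phi(-\eta z)$ and $F_i$ continuous on $(0,\infty)$, then no competitive premium principle exists.*

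The level $\alpha_0$ does not depend on the treaties, the size of the portfolio or the tails of the losses. When the losses are held fixed, the theorem takes the following form.

**Corollary 4.1.** *Suppose that there are finitely many classes, each with $0<\mathbb P(X_i=0)<1$ and $F_i$ continuous on $(0,\infty)$. For all sufficiently small $\alpha$, a competitive premium principle under VaR exists if $\max_i\rho_i<1/2$, and does not exist if $\max_i\rho_i>1/2$.*

The threshold has a simple meaning. In the stress state, a loss exceeds its own VaR with probability about $\alpha^{(1-\rho)^2/(1-\rho^2)}$, and it vanishes with probability about $\alpha^{(\rho+\eta)^2/(1-\rho^2)}$. When the first event is the more likely one, a portfolio of two layers undercuts the pool. The substance of Theorem 4.1 is that on the other side of the boundary no portfolio of any size does so.

Part (ii) also shows that the atom at zero is needed. For a continuous loss, part (i) can be applied to $(X_i-d)_+$ for a fixed $d$ with $F_i(d)>0$. It then prices all treaties that attach at or above $d$, in a market confined to such treaties.

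### 4.2 Explicit conditions

Let $\Lambda\triangleq\phi/\bar\Phi$ be the normal hazard rate, and put
$$r_i\triangleq\frac{\rho_i}{s_i},\qquad d_{i,t}\triangleq\frac{\rho_iz-\Phi^{-1}(F_i(t))}{s_i},$$
so that $p_{i,t}(z+x)=\Phi(d_{i,t}+r_ix)$.

**Proposition 4.1.** *Assume $\mathbb P(X_i=0)>0$ in every class. Let the non-negative constants $r\le1$, $k_0$, $k$ and $\beta$ satisfy $2k+\beta\le z$ and*
$$r_i\le r,\qquad k_0\le r_i\Lambda(-d_{i,t})\le k,\qquad r_id_{i,t}\le\beta\tag{4.3}$$
*for all $i$ and $t<v_i$. Suppose that for some $x_0>0$, every $x\in(0,x_0]$ satisfies at least one of*
$$2k+\beta+\big(r^2+\tfrac12\big)x\le z,\tag{4.4}$$
$$k+\beta+\tfrac12(1+r^2)x+\frac{\log(1+zx)}x\le z,\tag{4.5}$$
*and that*
$$k_0\big(\bar\Phi(z-x_0)-\alpha\big)\ge2\phi(z)\exp\big(kx_0+\tfrac12r^2x_0^2\big).\tag{4.6}$$
*Then (3.3) holds for every portfolio.*

Suppose that all classes share the parameter $\rho$ and have $\mathbb P(X_i>0)\le q$. With $s=\sqrt{1-\rho^2}$, each $d_{i,t}$ with $t<v_i$ lies between $-(1-\rho)z/s$ and $(\rho z-\Phi^{-1}(1-q))/s$. It therefore suffices to check (4.3) at these two points. Table 4.1 lists three markets for which the proposition applies, with (4.4) holding on all of $(0,x_0]$.

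**Table 4.1.** Markets in which (4.2) is the competitive premium principle.

| $\alpha$ | $\rho$ | $q$ | $r$ | $k_0$ | $k$ | $\beta$ | $x_0$ | (4.4) at $x_0$ | (4.6) |
|---|---|---|---|---|---|---|---|---|---|
| 0.005 | 0.2 | 0.1 | 0.205 | 0.27 | 0.51 | 0 | 2.5 | 2.38 < 2.58 | 0.125 > 0.118 |
| 0.001 | 0.2 | 0.4 | 0.205 | 0.115 | 0.59 | 0.08 | 3.0 | 2.89 < 3.09 | 0.053 > 0.048 |
| 0.001 | 0.3 | 0.1 | 0.315 | 0.32 | 0.83 | 0 | 2.3 | 3.04 < 3.09 | 0.068 > 0.059 |

These conditions are only sufficient. At customary confidence levels they do not reach the limiting threshold $1/2$.

### 4.3 The sign of the granularity adjustment

If $X_i=w_iB_i$, with a constant exposure $w_i>0$ and a default indicator $B_i$, then (4.1) is the model of Vasicek (2002) with asset correlation $R_i=\rho_i^2$. Write $q_i=\mathbb P(B_i=1)$.

**Corollary 4.2.** *Let $0<R_0\le R<1/4$. For all $\alpha$ below a level that depends only on $R_0$ and $R$, every finite portfolio with $R_i\in[R_0,R]$ and $q_i\in(\alpha,1/2]$ satisfies*
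$$VaR_\alpha\Big(\sum_iw_iB_i\Big)\ge\sum_iw_i\,\Phi\Big(\frac{\Phi^{-1}(q_i)+\sqrt{R_i}\,z}{\sqrt{1-R_i}}\Big).\tag{4.7}$$
*For each $R\in[1/4,1)$ and each $\alpha<1/2$, (4.7) fails for some portfolio of two loans with $R_i=R$ and $q_i\in(\alpha,1/2]$.*

The right side of (4.7) is the asymptotic formula behind the Basel internal-ratings approach. We do not claim (4.7) at the Basel parameter values, which Table 4.1 does not cover.

## 5 Optimal reinsurance at competitive premiums

We now let an insurer choose its treaty. Dropping the class index, it minimizes
$$(1-\delta_0)\mathbb E[X-f(X)]+\delta_0\,\varphi(X-f(X))+\pi(f)$$
over $f\in\mathcal C$. Here $\delta_0\in(0,1)$ is its own cost-of-capital rate, $\varphi$ is the risk measure that also governs the reinsurers, and $\pi$ is the competitive premium.

**Proposition 5.1.** *In the model (4.1), suppose that (3.3) holds for every portfolio, that $0<\mathbb P(X=0)<1-\alpha$, and that $F$ is continuous on $(0,\infty)$.*

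*(i) If $\delta_0>\delta$, then $x\wedge v$ is optimal under VaR and full reinsurance is optimal under CVaR.*

*(ii) If $\delta_0<\delta$, then a stop-loss treaty $f_v(x)=(x-d)_+$ with $d\le v$ is optimal under VaR. Under CVaR there is an optimal treaty $f_c$ with $f_c'\le f_v'$ almost everywhere that is constant beyond some $u$ with $S(u)>0$.*

With a fixed market factor, Chi, Lin and Tan (2017) found that replacing VaR by CVaR leaves the cover below $v$ unchanged and increases the cover above it. Part (i) agrees with this. Part (ii) shows that the conclusion is reversed when reinsurers have the dearer capital and their prices respond to the change of regulation.

## 6 Conclusion

We have derived the economic premium principle from competition among reinsurers that pay for regulatory capital, in a one-factor market without retrocession. Under CVaR it always exists. Under VaR its existence follows from a lower bound on the VaR of all finite portfolios, and the pricing measure is then explicit. For Gaussian copulas with positive parameters and high confidence levels, we have located the boundary between existence and non-existence.

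We have not treated the boundary $2\rho+\eta=1$ in general, or classes that are independent of the factor. Above the threshold, prices that depend on the composition of demand may still clear the market, and we have not determined them.

## A Proofs

### A.1 Proof of Proposition 3.1

Additivity is clear. Since $\mathbb P(\Theta>z)=\alpha$, we have $CVaR_\alpha(Y)\ge\mathbb E[Y\mid\Theta>z]$ for every portfolio. This is the second property in Definition 2.1.

For the third, let one reinsurer write $f$ for $n$ insurers of class $i$. The average ceded loss converges in $L^1$ to $A(\Theta)$, where $A(\theta)=\int_0^\infty p_{i,t}(\theta)\,df(t)$ is increasing. CVaR is positively homogeneous and continuous on $L^1$, and
$$CVaR_\alpha(A(\Theta))=\mathbb E[A(\Theta)\mid\Theta>z]=\mathbb E[f(X_i)\mid\Theta>z].$$
Hence $\Pi_i(f)\le\mathbb E[\mathcal Mf(X_i)]$. ∎

### A.2 Proof of Theorem 3.1

The idea is to raise the factor while the individual randomness is held fixed, and to study the state $T$ at which the portfolio crosses a given level. The following lemma lets us evaluate a layer at this random state. It is a reversed counterpart of the leave-one-out inequalities used to control false discovery rates (Benjamini and Yekutieli, 2001; Blanchard and Roquain, 2008).

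**Lemma A.1.** *Let $U$ be uniform on $(0,1)$, and let $T=\tau(U)$ for an increasing function $\tau:(0,1)\to[\ell,\infty]$. Let $p$, $g$, $m$ be bounded functions on $[\ell,\infty]$. Suppose that $p$ is increasing with values in $[0,1]$, that $g\ge0$ and $m\le pg$, and that $m$ and $g-m$ are decreasing. Then*
$$\mathbb E\big[I_{\{U<p(T)\}}\,g(T)\big]\ge\mathbb E[m(T)].$$

*Proof.* Let $u_0$ be the infimum of the set $\{u:u\ge p(\tau(u))\}$, with $u_0=1$ if the set is empty. Let $\theta_0=\sup_{u<u_0}\tau(u)$, with $\theta_0=\ell$ if $u_0=0$. Each $u$ in the set satisfies $p(\theta_0)\le p(\tau(u))\le u$, so $p(\theta_0)\le u_0$.

On $\{U<u_0\}$ the indicator equals one and $T\le\theta_0$. On $\{U>u_0\}$ we have $T\ge\theta_0$. Consequently,
$$\mathbb E\big[I_{\{U<p(T)\}}g(T)-m(T)\big]\ge u_0(g-m)(\theta_0)-(1-u_0)m(\theta_0)=u_0g(\theta_0)-m(\theta_0)\ge0.\qquad∎$$

**Step 1: the crossing state.** Fix a portfolio $Y=\sum_if_i(X_i)$. Extend $H$, $g$ and each $p_{i,t}$ to $\theta=\infty$ by their limits, and note that $g(\infty)=1-k\alpha/h(z)>0$. Let $U_1,\dots,U_n$ be independent uniform variables, independent of $\Theta$, and define
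$$Y(\theta)\triangleq\sum_i\int_0^{v_i}I_{\{U_i<p_{i,t}(\theta)\}}\,df_i(t),\qquad A(\theta)\triangleq\mathbb E[Y(\theta)],\qquad a\triangleq A(z).$$
By the quantile transform, $Y(\Theta)$ has the distribution of $\sum_if_i(X_i\wedge v_i)$, which is at most $Y$. The number $a$ is the right side of (3.3). The function $Y(\theta)$ is increasing and left-continuous in $\theta$, and decreasing in each $U_i$.

It suffices to prove $VaR_\alpha(Y)>y$ for each $y\in[0,a)$. If $f_i(v_i)>y$ for some $i$, this follows from $VaR_\alpha(Y)\ge VaR_\alpha(f_i(X_i))=f_i(v_i)$. We therefore assume
$$f_i(v_i)\le y\quad\text{for all }i.\tag{A.1}$$
Put
$$T\triangleq\sup\big(\{\ell\}\cup\{\theta\ge\ell:Y(\theta)\le y\}\big),\qquad D\triangleq\{Y(\ell)>y\}.$$
Then $T$ is increasing in each $U_i$. On $D$ we have $T=\ell$, and off $D$ left-continuity gives $Y(T)\le y$. In either case $Y(\theta)>y$ for all $\theta>T$, so
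$$\mathbb P(Y>y)\ge\mathbb P(\Theta>T)=\mathbb E[H(T)].\tag{A.2}$$
We show that $\mathbb E[H(T)]>\alpha$ by bounding $\mathbb E[(Y(T)-a)g(T)]$ from both sides.

**Step 2: the lower bound.** Fix $i$ and $t<v_i$. Write $p=p_{i,t}$, $c=p'(z)/h(z)$, and
$$m(\theta)\triangleq\begin{cases}p(\theta)g(\theta),&\ell\le\theta\le z,\\ p(z)g(\theta)+c\,(\alpha-H(\theta)),&z\le\theta\le\infty.\end{cases}$$
The two expressions agree at $z$.

On $[\ell,z]$, the function $m$ is decreasing by (C1), and $g-m=(1-p)g$ is a product of non-negative decreasing functions. On $[z,\infty]$, put $w=(\alpha-H)/h(z)$, which is increasing. By (3.2),
$$m=p(z)-\big(kp(z)-p'(z)\big)w,\qquad g-m=1-p(z)-\big(k(1-p(z))+p'(z)\big)w,$$
and both are decreasing, the first by (C1). Condition (C2) on $[z,\infty]$ gives $m\le pg$. Applying Lemma A.1 conditionally on $(U_j)_{j\ne i}$, we obtain
$$\mathbb E\big[I_{\{U_i<p(T)\}}g(T)\big]\ge\mathbb E[m(T)].$$

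Next, the function $m-p(z)g-c(\alpha-H)$ vanishes on $[z,\infty]$ and is non-negative on $[\ell,z]$ by (C2). By (C3), its value at $\ell$ is
$$\big(p(\ell)-p(z)\big)g(\ell)+c\big(H(\ell)-\alpha\big)\ge\big(p(\ell)+p(z)\big)g(\ell).$$
Since $T=\ell$ on $D$, it follows that
$$\mathbb E\big[(I_{\{U_i<p(T)\}}-p(z))\,g(T)\big]\ge c\big(\alpha-\mathbb E[H(T)]\big)+\big(p(\ell)+p(z)\big)g(\ell)\,\mathbb P(D).$$
Integrating with respect to $df_i(t)$ over $[0,v_i)$ and summing over $i$ gives
$$\mathbb E\big[(Y(T)-a)g(T)\big]\ge K\big(\alpha-\mathbb E[H(T)]\big)+\big(A(\ell)+a\big)g(\ell)\,\mathbb P(D),\tag{A.3}$$
where $K=\sum_i\int_0^{v_i}p_{i,t}'(z)\,df_i(t)/h(z)$. This constant is non-negative, and it is finite by (C1).

**Step 3: the upper bound.** The variable $Y(\ell)$ is a sum of $n$ independent terms, which lie in $[0,y]$ by (A.1). On $D$, consider the first partial sum that exceeds $y$. It does so by at most $y$. Given its index, the later terms keep their distribution, and their total mean is at most $A(\ell)$. Hence
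$$\mathbb E[(Y(\ell)-y)_+]\le\big(y+A(\ell)\big)\mathbb P(D).$$
By Step 1, $(Y(T)-y)g(T)\le g(\ell)(Y(\ell)-y)_+$. Using $y<a$, we obtain
$$\mathbb E\big[(Y(T)-a)g(T)\big]\le(y-a)\,\mathbb E[g(T)]+\big(A(\ell)+a\big)g(\ell)\,\mathbb P(D).\tag{A.4}$$

Together, (A.3) and (A.4) give
$$K\big(\alpha-\mathbb E[H(T)]\big)\le(y-a)\,\mathbb E[g(T)]<0.$$
Thus $\mathbb E[H(T)]>\alpha$, and (A.2) yields $VaR_\alpha(Y)>y$. ∎

### A.3 Proof of Theorem 3.2

With $S_i^*$ as in (3.4), the premium (2.4) is $(1-\delta)\mathbb E[f(X_i)]+\delta A(z)$, where $A(\theta)=\int_0^{v_i}p_{i,t}(\theta)\,df(t)$. It is additive, and the second property in Definition 2.1 is (3.3).

For the third property, take $n$ insurers of class $i$. Give each treaty $f(x)-f(x\wedge v_i)$ to a separate reinsurer, whose VaR is then zero. Give all the treaties $f(x\wedge v_i)$ to one further reinsurer, and let $\bar Y_n$ be its average loss. Given $\Theta$, this average has mean $A(\Theta)$ and variance at most $v_i^2/n$. By Chebyshev's inequality, for each $\epsilon>0$,
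$$\limsup_{n\to\infty}\mathbb P\big(\bar Y_n>A(z+\epsilon)+\epsilon\big)\le H(z+\epsilon)<\alpha .$$
Since $A$ is continuous, $\limsup_nVaR_\alpha(\bar Y_n)\le A(z)$. Hence $\Pi_i(f)\le\pi_i(f)$. ∎

### A.4 Proof of Theorem 3.3

We drop the class index. The expected losses in (2.3) always add up to $n\mathbb E[f(X)]$. Thus $\Pi(f)=(1-\delta)\mathbb E[f(X)]+\delta\kappa(f)$, where $\kappa(f)$ is the infimum in (2.3) with $L$ replaced by $VaR_\alpha$. For small $\epsilon>0$, consider the disjoint layers
$$f_1(x)=(x-t_0)_+\wedge\epsilon,\qquad f_2(x)=(x-v+\epsilon)_+\wedge\epsilon,$$
and put $u=\mathbb P(X\le t_0+\epsilon\mid\Theta=z')$ and $w=\mathbb P(X>v\mid\Theta=z')$. By (3.5) and right-continuity, $0<18u<w$ when $\epsilon$ is small.

*The two layers together.* Let $X^1$ and $X^2$ be two losses of the class. By (3.5) and continuity in $\theta$, we have $\mathbb P(X^1>v,\,X^2\le t_0)>0$. Also $S(v-\epsilon)\to\alpha$ as $\epsilon\to0$, because there is no atom at $v$. For small $\epsilon$, therefore,
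$$\mathbb P\big(f_2(X^1)+f_1(X^2)>\epsilon\big)\le S(v-\epsilon)-\mathbb P(X^1>v,\,X^2\le t_0)<\alpha .$$
Let one reinsurer write this portfolio and another write $f_1(X^1)+f_2(X^2)$. This gives $\kappa(f_1+f_2)\le\epsilon$.

*The lower layer alone.* When $f_1$ is divided as in (2.3), every piece increases only on $[t_0,t_0+\epsilon]$. Let $Y$ be the portfolio of one reinsurer and $W>0$ the sum of its limits. Then $W-Y\ge0$ and $\mathbb E[W-Y\mid\Theta=\theta]\le Wu$ for $\theta\ge z'$. For each $y<W(1-2u)$, Markov's inequality gives $\mathbb P(Y>y\mid\Theta=\theta)>1/2$ for $\theta\ge z'$, and hence $\mathbb P(Y>y)>\alpha$. Thus $VaR_\alpha(Y)\ge W(1-2u)$. The limits of all reinsurers add up to $n\epsilon$, so $\kappa(f_1)\ge\epsilon(1-2u)$.

*The upper layer alone.* Now the pieces increase only on $[v-\epsilon,v]$. Let $b$ be the largest limit in the portfolio $Y$, so that $VaR_\alpha(Y)\ge b$. Suppose that $b<Ww/9$. Given $\Theta=\theta\ge z'$, the portfolio has mean $\mu\ge Ww$ and variance at most $b\mu<\mu^2/9$. By Chebyshev's inequality it exceeds $\mu/2$ with conditional probability at least $5/9$. Hence $\mathbb P(Y>Ww/2)\ge10\alpha/9>\alpha$. In both cases $VaR_\alpha(Y)\ge Ww/9$, so $\kappa(f_2)\ge\epsilon w/9$.

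Altogether,
$$\kappa(f_1)+\kappa(f_2)\ge\epsilon\,(1-2u+w/9)>\epsilon\ge\kappa(f_1+f_2).$$
Therefore $\Pi$ is not additive. A competitive premium principle would have to equal $\Pi$, so none exists. ∎

### A.5 Proof of Proposition 4.1

We use the standard facts $0<\Lambda'<1$ and $\Lambda(u)>u$. In particular $k\le z<\phi(z)/\alpha$. Take $\ell=z-x_0$, define $g$ by (3.2) on $[z,\infty)$, and put
$$g(z-x)=\exp\big(kx+\tfrac12r^2x^2\big),\qquad0\le x\le x_0 .$$
This function is positive and decreasing in $\theta$. Fix a layer $p=p_{i,t}$ with $t<v_i$, and write $d=d_{i,t}$.

*Conditions (C1) and (C3).* For $x\ge0$,
$$\frac{p'(z-x)}{p(z-x)}=r_i\Lambda(-d+r_ix)\le k+r^2x .$$
This gives (C1). Since $p'(z)/p(z)\ge k_0$, (C3) follows from (4.6).

*Condition (C2) at $\theta=z+x$.* Put
$$w(x)=\frac{\alpha-\bar\Phi(z+x)}{\phi(z)}=\int_0^xe^{-zu-u^2/2}\,du .$$
We must show that
$$\frac{p(z+x)-p(z)}{p'(z)}\ge\frac{w(x)}{1-kw(x)} .$$
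Both sides vanish at $x=0$. The derivative of the left side is $\exp(-r_idx-r_i^2x^2/2)$, which is at least $\exp(-\beta x-x^2/2)$. Since $k\le z$,
$$1-kw(x)\ge1-k\int_0^xe^{-ku}\,du=e^{-kx}.$$
The derivative of the right side is $w'/(1-kw)^2$, and is therefore at most $\exp(-(z-2k)x-x^2/2)$. The claim follows from $2k+\beta\le z$.

*Condition (C2) at $\theta=z-x$, for $0<x\le x_0$.* We have
$$\frac{p(z)-p(z-x)}{p'(z)}=\int_0^xe^{r_idu-r_i^2u^2/2}\,du\le\int_0^xe^{\beta u}\,du .$$
Let $\lambda=z-\beta-x/2$. Either of (4.4) and (4.5) implies $0<\lambda\le z$. Using $u^2\le xu$ and Chebyshev's integral inequality for two increasing functions, we obtain
$$\frac{\bar\Phi(z-x)-\alpha}{\phi(z)}=\int_0^xe^{zu-u^2/2}\,du\ge\int_0^xe^{\beta u}e^{\lambda u}\,du\ge\frac{e^{\lambda x}-1}{\lambda x}\int_0^xe^{\beta u}\,du .$$
It thus suffices to show that $(e^{\lambda x}-1)/(\lambda x)\ge g(z-x)$. For $y>0$,
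$$\frac{e^y-1}y\ge\max\Big\{e^{y/2},\ \frac{e^y}{1+y}\Big\}.$$
With $y=\lambda x$, the first bound suffices under (4.4) and the second under (4.5). Theorem 3.1 now applies. ∎

### A.6 Proof of Theorem 4.1

**(i)** Put $s=\sqrt{1-\rho^2}$. For $t<v_i$ we have $-\eta z\le\Phi^{-1}(F_i(t))<z$, so
$$-\frac{(1-\rho_i)z}{s_i}<d_{i,t}\le\frac{(\rho_i+\eta)z}{s_i}\le\frac{(\rho+\eta)z}s .$$
Recall that $\Lambda$ is increasing, $\Lambda\ge\phi$, and $\Lambda(u)\le u+1$ for $u\ge0$. Since $\rho+\eta<1-\rho$, the bounds (4.3) hold with
$$r=\frac\rho s<1,\qquad\beta=\frac{\rho z}{1+\rho},\qquad k=\frac{\rho z}{1+\rho}+1,\qquad k_0=\rho_0\,\phi\Big(\frac{(\rho+\eta)z}s\Big).$$
Take $x_0=(1-\rho)z$ and let $\gamma=(1-2\rho)/(1+\rho)>0$.

For $x\le1$, the left side of (4.4) is at most $(1-\gamma)z+3$. For $1\le x\le x_0$, the left side of (4.5) is at most
$$\frac{2\rho z}{1+\rho}+1+\frac z{2(1+\rho)}+\log(1+z)=\Big(1-\frac\gamma2\Big)z+1+\log(1+z).$$
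Both quantities are at most $z$ when $z$ is large, and then $2k+\beta\le z$ as well.

It remains to check (4.6). As $z\to\infty$, the logarithm of the ratio of its left side to its right side, multiplied by $2/z^2$, converges to
$$-\frac{(\rho+\eta)^2}{s^2}-\rho^2+1-\frac{2\rho(1-\rho)}{1+\rho}-\frac{\rho^2(1-\rho)}{1+\rho}=\frac{(1-\rho)^2-(\rho+\eta)^2}{s^2}.$$
This is positive because $2\rho+\eta<1$. Hence all the hypotheses of Proposition 4.1 hold once $z$ exceeds a number depending only on $\rho_0$, $\rho$ and $\eta$. Theorem 3.2 gives the premium.

**(ii)** Again put $s=\sqrt{1-\rho^2}$, and note that $\eta>-1$. For large $z$,
$$F_i(0)<\Phi(1-\eta z)<\Phi(z)=1-\alpha .$$
By continuity, $F_i(v_i)=1-\alpha$, there is no atom at $v_i$, and some $t_0\in(0,v_i)$ has $F_i(t_0)=\Phi(1-\eta z)$. Then
$$\mathbb P(X_i\le t_0\mid\Theta=z')=\bar\Phi\Big(\frac{\rho z'+\eta z-1}s\Big),\qquad\mathbb P(X_i>v_i\mid\Theta=z')=\bar\Phi\Big(\frac{z-\rho z'}s\Big).$$
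As $\alpha\to0$ we have $z'/z\to1$. Since $\rho+\eta>1-\rho>0$, the ratio of the first probability to the second tends to zero. Thus (3.5) holds for all $\alpha$ below a level depending only on $\rho$ and $\eta$, and Theorem 3.3 applies. ∎

### A.7 Proof of Corollaries 4.1 and 4.2

If $\rho=\max_i\rho_i<1/2$, choose $\eta\in(0,1-2\rho)$. Then $\Phi(-\eta z)\to0$ as $\alpha\to0$, so Theorem 4.1(i) applies for small $\alpha$. If $\rho>1/2$, choose $\eta\in(1-2\rho,0)$. Then $\Phi(-\eta z)\to1$, and Theorem 4.1(ii) applies. This proves Corollary 4.1.

In Corollary 4.2, the condition $q_i\in(\alpha,1/2]$ gives $v_i=w_i$ and $\mathbb P(X_i=0)\ge\Phi(0)$. Inequality (4.7) is therefore Theorem 4.1(i) with $\eta=0$ and $f_i(x)=x$.

For the last assertion, let $\rho=\sqrt R\ge1/2$ and $s=\sqrt{1-R}$. Take two unit loans with $q_1=1/2$ and $q_2$ slightly above $\alpha$. As $q_2\downarrow\alpha$, the probability that both default tends to a number smaller than $\alpha$, so the left side of (4.7) is eventually at most one. The right side is strictly greater than $\Phi(\rho z/s)+\Phi(-(1-\rho)z/s)$, which is at least one. ∎

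### A.8 Proof of Proposition 5.1

As in the proofs of Theorems 3.1 and 3.2 of Chi, Lin and Tan (2017), the objective equals a constant plus $\int_0^\infty\psi(t)\,df(t)$. Here $\psi=S^*-(1-\delta_0)S-\delta_0I_{\{S>\alpha\}}$ under VaR, and the indicator is replaced by $\min\{1,S/\alpha\}$ under CVaR. A treaty is optimal if it cedes the layers with $\psi<0$ and retains those with $\psi>0$.

Write $\psi_v$ and $\psi_c$ for the two cases, and substitute (3.4) and (3.1). For $t<v$,
$$\psi_v(t)=(\delta-\delta_0)F(t)-\delta\,\mathbb P(X\le t\mid\Theta=z),$$
$$\psi_c(t)=(\delta-\delta_0)F(t)-\delta\,\mathbb P(X\le t\mid\Theta>z)\ge\psi_v(t).$$
For $t\ge v$ with $S(t)>0$,
$$\psi_v(t)=(\delta_0-\delta)S(t),\qquad\psi_c(t)=\frac{S(t)}\alpha\Big(\delta\,\mathbb P(\Theta>z\mid X>t)-\delta_0-\alpha(\delta-\delta_0)\Big).$$

If $\delta_0>\delta$, then both functions are negative below $v$. Above $v$, $\psi_v$ is positive and $\psi_c$ is negative. This proves (i).

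Let $\delta_0<\delta$, and put $c=\Phi^{-1}(F(t))$ and $s=\sqrt{1-\rho^2}$. The density ratio of $N(\rho z,s^2)$ to $N(0,1)$ is increasing on $(-\infty,z/\rho)$. Hence
$$\frac{\mathbb P(X\le t\mid\Theta=z)}{F(t)}=\frac{\Phi((c-\rho z)/s)}{\Phi(c)}$$
is increasing in $t\in[0,v)$. There is thus $d\le v$ with $\psi_v\ge0$ on $[0,d)$ and $\psi_v\le0$ on $(d,\infty)$, so $(x-d)_+$ is optimal under VaR.

The treaty $f_c(x)=\int_0^xI_{\{\psi_c(t)<0\}}\,dt$ is optimal under CVaR. It cedes nothing below $d$, because $\psi_c\ge\psi_v$ there. Finally, as $S(t)\downarrow0$,
$$\mathbb P(\Theta\le z\mid X>t)\le\frac{\bar\Phi((c-\rho z)/s)}{\bar\Phi(c)}\to0 .$$
The bracket in $\psi_c$ therefore tends to $(1-\alpha)(\delta-\delta_0)>0$, and $f_c$ is constant beyond some $u$ with $S(u)>0$. ∎
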